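# LEARNING-RATE LIMITS OF THE SIGNED BBP LAW IN RANK-ONE MATRIX DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow on two spheres recovers a rectangular rank-one signal with the Baik–Ben Arous–Péché (BBP) overlaps. Zhuang & Song (2026) showed that one linear form in the initial overlaps decides the sign of the limit, and that learning fails on the line where this form vanishes. We study how far these conclusions extend to Riemannian gradient descent (GD) with a constant learning rate $\eta$. We work above the BBP threshold, with noise of finite fourth moment and initial overlaps in $(-1,1)$, and let the dimensions grow before the number of steps. Let $\theta$ be the outlying singular value, $\rho$ the bulk edge, and $\eta_c=2/(\theta+\rho)$.

For every learning rate and every such initialization, the limit superior of the excess loss is at least $(1/\eta_c-1/\eta)^+$. This bound is attained for every $\eta<2/\theta$, and for every $\eta$ when the aspect ratio is one. For $\eta<2/\theta$, we classify the large-time limits and show that the BBP overlaps are attainable exactly when $\eta\le\eta_c$. Finally, for aspect ratios other than one, the sign rule fails at every $0<\eta\le\eta_c/2$, with an error of order exactly $\eta$. At these rates, GD reaches the full BBP overlaps from every nonzero point of the line on which the flow fails.

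## 1 INTRODUCTION

Rank-one matrix denoising asks for the two directions of a signal from an observation corrupted by additive noise. In high dimensions, the top singular vectors of the observation correlate with the signal once its strength passes a threshold (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). The problem is also one of the few nonconvex models whose learning dynamics can be computed exactly.

Zhuang & Song (2026) carried out this computation for the gradient flow and obtained a signed version of the BBP law. They also compared the flow with GD on bounded time intervals, and remarked that the transition carries over to small learning rates. A bounded-time comparison does not determine the large-time limit at a fixed learning rate. We ask which of the flow's three predictions survive discretization: the loss, the size of the overlaps, and their sign.

### 1.1 RELATED WORKS

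Bodin & Macris (2021) solved the flow for the symmetric spiked model, and Zhuang & Song (2026) solved the rectangular one. We use the model, algorithm and order of limits of the latter.

Large learning rates lead to the edge of stability (Cohen et al., 2021). Period-two orbits of unconstrained GD have been studied for factorized models by Chen & Bruna (2023) and Ghosh et al. (2025). Moon (2026) proves convergence to such an orbit for a rank-one target, for an interval of rates and almost every initial point in an explicit region. Our target has full rank, and its limiting spectrum has a continuous part.

On a single sphere, oscillation between extreme eigenvectors goes back to Akaike (1959), whose argument uses a monotone variance. Pronzato et al. (2001) treat Hilbert spaces. The preprint arXiv:2612.34026 studies Riemannian gradient methods for a symmetric matrix, including steps beyond the stability threshold, in order to compute both extremal eigenvectors. We claim no novelty for the one-sphere mechanism.

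The rectangular algorithm normalizes its two factors separately. Scalar spectral multipliers therefore become noncommuting $2\times2$ matrices, and the Akaike-type identity acquires a term of the wrong sign. The same imbalance breaks the sign rule. Other effects of imbalance, in unconstrained factorization, are studied by Du et al. (2018) and Wang et al. (2022).

Two further tools adapt earlier ideas. Our limit operator is built from infinite versions of the bidiagonal model of Dumitriu & Edelman (2002). The auxiliary function $W_k$ in Appendix E is a spherical analogue of the edge coupling of Litman (2026).

### 1.2 CONTRIBUTIONS

Under Assumptions 1–3 below, we prove three results.

- **A loss bound at all learning rates.** The excess loss has limit superior at least $(1/\eta_c-1/\eta)^+$. The proof does not require the iterates to converge or become periodic.
- **The large-time limits for $\eta<2/\theta$.** There are at most three types of limit, with explicit overlaps and losses. Above $\eta_c$, the best overlaps shrink by the factor $\sqrt{(1+\eta_c/\eta)/2}$, but no small nonzero initial overlap loses the signal.
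- **The accuracy of the sign rule for $\eta\le\eta_c/2$.** The rule holds outside a wedge of width $O(\eta)$ around the line of failure. If the aspect ratio is not one, it is wrong on a half-disc of radius proportional to $\eta$ at each nonzero point of that line.

### 1.3 NOTATIONS AND ORGANIZATION

**Notations:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^+=\max(x,0)$. We set $\mathrm{Sgn}(0)=0$. The Marčenko–Pastur (MP) law with ratio $c$ and mean one is $\mu$, and $\underline\mu=(1-c)\delta_0+c\mu$.

**Organization:** Section 2 defines the problem and Section 3 states the theorems. Section 4 evaluates them in an example, and Section 5 lists open questions. The proofs are in the appendices.

## 2 PROBLEM SETUP

The observation is
$$X=Z+\lambda u^*v^{*\top}\in\mathbb R^{p\times n},\tag{1}$$
with unit vectors $u^*,v^*$. Riemannian GD for the loss $\frac12\|X-uv^\top\|_F^2$ on the product of the unit spheres is
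$$u_{k+1}=\frac{u_k+\eta(I-u_ku_k^\top)Xv_k}{\|u_k+\eta(I-u_ku_k^\top)Xv_k\|},\qquad v_{k+1}=\frac{v_k+\eta(I-v_kv_k^\top)X^\top u_k}{\|v_k+\eta(I-v_kv_k^\top)X^\top u_k\|}.\tag{2}$$
This is update (17) of Zhuang & Song (2026). We track the overlaps and the excess of the loss over its minimum:
$$q_u(k)=\langle u_k,u^*\rangle,\qquad q_v(k)=\langle v_k,v^*\rangle,\qquad \mathcal H(k)=\|X\|-\langle u_k,Xv_k\rangle.$$

**Assumption 1.** *The dimensions tend to infinity with $p/n\to c\in(0,\infty)$.*

**Assumption 2.** *The entries of $\sqrt n Z$ come from one infinite i.i.d. array with mean zero, variance one and finite fourth moment.*

**Assumption 3.** *We have $\lambda>c^{1/4}$. The unit vectors $u^*,v^*,u_0,v_0$ are deterministic, and $\alpha=(\alpha_u,\alpha_v)=(q_u(0),q_v(0))\in(-1,1)^2$ does not depend on $n$.*

These assumptions hold throughout. Define
$$\rho=1+\sqrt c,\quad \theta=\frac{\sqrt{(1+\lambda^2)(c+\lambda^2)}}{\lambda},\quad \bar q_u=\sqrt{\frac{1-c\lambda^{-4}}{1+c\lambda^{-2}}},\quad \bar q_v=\sqrt{\frac{1-c\lambda^{-4}}{1+\lambda^{-2}}}.$$
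Then $\theta>\rho$, so $\eta_c=2/(\theta+\rho)$ lies strictly between $1/\theta$ and $2/\theta$.

Let
$$\mathcal I=\mathrm{Sgn}(\alpha_u\bar q_u+\alpha_v\bar q_v)=\mathrm{Sgn}\Big(\frac{\alpha_u}{\sqrt{c+\lambda^2}}+\frac{\alpha_v}{\sqrt{1+\lambda^2}}\Big).$$
For the gradient flow, with $n\to\infty$ before $t\to\infty$, Theorem 2 and Corollary 2 of Zhuang & Song (2026) give
$$(q_u,q_v)\to\mathcal I\cdot(\bar q_u,\bar q_v),\qquad \mathcal H\to(\theta-\rho)\,\mathbb 1\{\mathcal I=0\}.\tag{3}$$
We call the first limit the *sign rule*, and $\{\mathcal I=0\}$ the *bad line*.

## 3 MAIN RESULTS

### 3.1 LEARNING DYNAMICS

The high-dimensional limit of (2) is the same algorithm on a weighted bipartite graph with vertex classes $U$ and $V$. A *$U$-ray* is an infinite path rooted in $U$ with successive edge weights $1,\sqrt c,1,\sqrt c,\dots$. A *$V$-ray* is rooted in $V$ and has weights $\sqrt c,1,\sqrt c,1,\dots$.

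Take two $U$-rays with roots $e^*,e^\perp$ and two $V$-rays with roots $h^*,h^\perp$. Identify vertices with basis vectors, and let $\mathcal Z:\ell^2(V)\to\ell^2(U)$ be the weighted adjacency operator. Adding an edge of weight $\lambda$ between $e^*$ and $h^*$ gives $\mathcal X=\mathcal Z+\lambda e^*h^{*\top}$.

Put $\beta_u=\sqrt{1-\alpha_u^2}$ and $\beta_v=\sqrt{1-\alpha_v^2}$. Let $(\tilde u_k,\tilde v_k)$ follow (2) with $\mathcal X$ in place of $X$, starting from
$$\tilde u_0=\alpha_ue^*+\beta_ue^\perp,\qquad \tilde v_0=\alpha_vh^*+\beta_vh^\perp.$$
Define $\tilde q_u(k)=\langle\tilde u_k,e^*\rangle$, $\tilde q_v(k)=\langle\tilde v_k,h^*\rangle$ and $\widetilde{\mathcal H}(k)=\theta-\langle\tilde u_k,\mathcal X\tilde v_k\rangle$.

**Theorem 1.** *(Deterministic Limit of GD) For every $\eta>0$ and $k\ge0$,*
$$(q_u(k),q_v(k),\mathcal H(k))\xrightarrow[p,n\to\infty]{a.s.}(\tilde q_u(k),\tilde q_v(k),\widetilde{\mathcal H}(k)).$$

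*Proof:* See Appendix B. $\square$

### 3.2 LARGE-TIME LIMIT

Set
$$\ell(\eta)=\Big(\frac1{\eta_c}-\frac1\eta\Big)^+,\qquad \kappa=\frac{1+\min(1,\eta_c/\eta)}2.$$

**Theorem 2.** *(Lower Bound for the Loss) For every $\eta>0$ and every $\alpha\in(-1,1)^2$,*
$$\limsup_{k\to\infty}\widetilde{\mathcal H}(k)\ge\ell(\eta).\tag{4}$$

*Proof:* See Appendix D. $\square$

**Remark 1.** *Linearization at the minimizer predicts the threshold $\eta_c$, since the largest Hessian eigenvalue there is the sum of the top two singular values. It does not give the size of the loss beyond the threshold. We obtain (4) by showing that a persistently smaller loss would amplify the noise modes near the bulk edge without bound.*

**Theorem 3.** *(Classification of the Limits) Suppose that $\eta<2/\theta$, or that $c=1$ and $|\alpha_u|=|\alpha_v|$. Then $\widetilde{\mathcal H}(k)$ converges, and there is a number $\omega$ such that*
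$$\tilde q_u(k)^2\to|\omega|\bar q_u^2,\qquad \tilde q_v(k)^2\to|\omega|\bar q_v^2,\qquad \tilde q_u(k)\tilde q_v(k)\to\omega\bar q_u\bar q_v.$$
*Each such $\alpha$ has exactly one of the following types.*

| Type | $\omega$ | $\lim_k\widetilde{\mathcal H}(k)$ |
|---|---|---|
| I | $\kappa$ | $\ell(\eta)$ |
| II (only if $\eta>\eta_c$) | $\kappa-1$ | $\ell(\eta)+\theta-\rho$ |
| III | $0$ | $(\rho-1/\eta)^++\theta-\rho$ |

*The types occur as follows.*

*(a) If $\eta\le\eta_c$, every $\alpha$ with $\alpha_u\alpha_v>0$ has type I. Every circle about the origin of radius less than one contains a point of type III.*

*(b) If $\eta_c<\eta<2/\theta$, no $\alpha\ne0$ with $\lambda\alpha_u\alpha_v>1/\eta-\theta$ has type III. The points of type I form an open set. Every sufficiently small circle about the origin contains points of both types I and II.*

*(c) If $c=1$ and $\alpha_u=\alpha_v\ne0$, the type is I for every $\eta>0$.*

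*Proof:* See Appendix E. $\square$

**Remark 2.** *(Sharpness) Type I attains (4). The bound is therefore optimal for all $c$ when $\eta<2/\theta$, and for all $\eta$ when $c=1$. In the range $\eta<2/\theta$, the BBP overlaps are attainable as a limit if and only if $\eta\le\eta_c$.*

**Remark 3.** *(The Bad Points) Below $\eta_c$, some arbitrarily small nonzero initial overlaps lose the signal. For $\eta_c<\eta<2/\theta$, no sufficiently small one does. Type II appears instead, and has no counterpart in (3). Its two overlaps eventually change sign at every step, and $u_kv_k^\top$ is negatively correlated with the signal.*

### 3.3 THE SIGN RULE

**Theorem 4.** *(Accuracy of the Sign Rule) Let $0<\eta\le\eta_c/2$.*

*(i) We have $(\tilde q_u(k),\tilde q_v(k))\to\mathcal I\cdot(\bar q_u,\bar q_v)$ whenever $\alpha\neq0$ and*
$$\alpha_u\alpha_v\ge0\qquad\text{or}\qquad\bigg|\log\Big|\frac{\alpha_u\bar q_u}{\alpha_v\bar q_v}\Big|\bigg|>\frac{\eta\theta}{1-\eta\theta}.$$

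*(ii) Let $c\ne1$, and let $\alpha^\circ\in(-1,1)^2$ be a nonzero point of the bad line. There is $\varepsilon>0$, depending only on $(c,\lambda,\alpha^\circ)$, such that $\|\alpha-\alpha^\circ\|\le\varepsilon\eta$ implies*
$$(\tilde q_u(k),\tilde q_v(k))\to\begin{cases}\mathrm{Sgn}(\alpha_u^\circ)\,(\bar q_u,\bar q_v),&c<1,\\ \mathrm{Sgn}(\alpha_v^\circ)\,(\bar q_u,\bar q_v),&c>1.\end{cases}$$

*Proof:* See Appendix F. $\square$

**Remark 4.** *On the bad line, GD adopts the sign of the factor with the smaller dimension. Hence the limits $\eta\to0$ and $t=k\eta\to\infty$ do not commute there. On one half of the disc in (ii), GD and the flow converge to opposite overlaps. The hypothesis $c\ne1$ is necessary: when $c=1$, the bad line has type III for all $\eta\le\eta_c$ (Appendix E.3).*

## 4 AN EXAMPLE

We evaluate the formulas at $c=0.5$ and $\lambda=1.5$, the parameters of Figure 3a in Zhuang & Song (2026). No simulation is involved. Here $\theta\approx1.993$, $\rho\approx1.707$, $\eta_c\approx0.541$ and $(\bar q_u,\bar q_v)\approx(0.859,0.790)$.

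**Small Learning Rates:** The point of the bad line with $\alpha_v=0.4$ has $\alpha_u\approx-0.368$. From this point, the flow ends with zero overlaps and excess loss $0.286$. For every $0<\eta\le0.27$, GD ends with overlaps $(-0.859,-0.790)$ and zero excess loss.

**Large Learning Rates:** Take $\eta=1$, which is below $2/\theta$. Type I has absolute overlaps $(0.754,0.693)$ and excess loss $0.850$. Type II has absolute overlaps $(0.412,0.379)$ and excess loss $1.136$. Every nonzero $\alpha$ with $\alpha_u\alpha_v>-0.66$ has one of these two types.

## 5 CONCLUSIONS

The predictions of the gradient flow have different ranges of validity for GD. Vanishing excess loss is attainable exactly up to $\eta_c$. For $c\ne1$, the sign rule already fails at arbitrarily small learning rates, with an error of order $\eta$.

Three questions remain open. We have not classified the limits for $\eta\ge2/\theta$ outside the balanced case $c=1$, $|\alpha_u|=|\alpha_v|$; there we prove only (4). We have not shown that types II and III have measure zero. We have also not determined the sign for $\eta>\eta_c/2$.

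# APPENDIX

## A MATHEMATICAL TOOLS

### A.1 RESULTS ON RANDOM MATRICES

**Lemma 1.** *Almost surely $\|X\|\to\theta$. For deterministic unit vectors $e,e'\in\mathbb R^p$ and $h,h'\in\mathbb R^n$, and each fixed $j\ge0$, the following quantities tend to zero almost surely:*
$$\langle e,(ZZ^\top)^je'\rangle-\langle e,e'\rangle\!\int\! x^j\,d\mu,\qquad \langle h,(Z^\top Z)^jh'\rangle-\langle h,h'\rangle\!\int\! x^j\,d\underline\mu,\qquad \langle e,(ZZ^\top)^jZh\rangle.$$

The first statement is the outlier limit recorded in the proof of Corollary 1 of Zhuang & Song (2026). The others follow from the resolvent limits in their Lemma 4 by polarization and Cauchy's formula, since $\|Z\|\to\rho$ almost surely (Yin et al., 1988).

### A.2 AN INEQUALITY FOR THE TWO GRADIENTS

**Lemma 2.** *Let $Y$ act between real Hilbert spaces of dimension at least two. Suppose $\|Y\|\le s_1$ and $\|Y-Y_1\|\le s_2$ for some rank-one $Y_1$. Let $u,v$ be unit vectors with $f=\langle u,Yv\rangle\ge1$, and put $x=\|Yv-fu\|$ and $y=\|Y^\top u-fv\|$. Then*
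$$\sqrt{(1+x^2)(1+y^2)}\le1+(s_1-f)(f+s_2).$$

*Proof:* Write $Yv=fu+xu_\perp$ and $Y^\top u=fv+yv_\perp$, with unit vectors $u_\perp\perp u$ and $v_\perp\perp v$. The compression of $Y$ to these two planes is
$$\begin{pmatrix}f&y\\x&\phi\end{pmatrix},\qquad \phi=\langle u_\perp,Yv_\perp\rangle.$$
Its singular values $t_1\ge t_2$ satisfy $f\le t_1\le s_1$ and $t_2\le s_2$. Choose $\epsilon=\pm1$ with $f\phi-xy=\epsilon t_1t_2$. Since $t_1^2+t_2^2=f^2+x^2+y^2+\phi^2$,
$$(t_1-t_2)^2=(f-\epsilon\phi)^2+(x+\epsilon y)^2,$$
$$(f^2+x^2)(f^2+y^2)=f^2(t_1^2+t_2^2)-2\epsilon f\phi\, t_1t_2+t_1^2t_2^2.$$
Consequently,
$$\big(t_1t_2+(t_1-t_2)f\big)^2-(f^2+x^2)(f^2+y^2)=2t_1t_2f\,(t_1-t_2-f+\epsilon\phi)\ge0.$$
This gives $\sqrt{(f^2+x^2)(f^2+y^2)}-f^2\le(t_1-f)(f+t_2)\le(s_1-f)(f+s_2)$. The function $t\mapsto\sqrt{(t+x^2)(t+y^2)}-t$ has nonnegative derivative by the AM–GM inequality. Comparing $t=1$ with $t=f^2$ finishes the proof. $\square$

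## B PROOF OF THEOREM 1

Let $S$ be the Stieltjes transform of the spectral measure of $\mathcal Z\mathcal Z^\top$ at a $U$-root. Define $\underline S$ likewise for $\mathcal Z^\top\mathcal Z$ at a $V$-root. Deleting the root of a ray leaves a ray of the other kind, so the Schur complement formula gives
$$\zeta S(\zeta)\big(1+\underline S(\zeta)\big)=-1=\zeta\underline S(\zeta)\big(1+cS(\zeta)\big).$$
These are the MP equations, so the two measures are $\mu$ and $\underline\mu$.

Write $u_0=\alpha_uu^*+\beta_uu^\perp$ and $v_0=\alpha_vv^*+\beta_vv^\perp$, with unit vectors $u^\perp\perp u^*$ and $v^\perp\perp v^*$. Consider the vectors obtained from $u^*,u^\perp,v^*,v^\perp$ by applying alternating products of $Z$ and $Z^\top$. By Lemma 1, their inner products converge to those of the corresponding vectors on the four disjoint rays.

By induction, $u_k$ and $v_k$ are finite linear combinations of these vectors. The coefficients are continuous functions of finitely many of the inner products, because the denominators in (2) are at least one. The same functions describe $\tilde u_k$ and $\tilde v_k$. Hence the overlaps and $\langle u_k,Xv_k\rangle$ converge as claimed, and $\|X\|\to\theta$ completes the proof. $\square$

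## C STRUCTURE OF THE LIMIT SYSTEM

### C.1 THE SPECTRUM

Label the ray at $e^*$ by $e_0=e^*,e_1,\dots$, and the ray at $h^*$ by $h_0=h^*,h_1,\dots$.

**Lemma 3.** *The operator $\mathcal X$ has unit singular vectors $(\hat e,\hat h)$ with singular value $\theta$. They are supported on the two joined rays, and $\langle\hat e,e^*\rangle=\bar q_u$, $\langle\hat h,h^*\rangle=\bar q_v$. Moreover, $\|\mathcal X-\theta\hat e\hat h^\top\|\le\rho$, and no singular vector has singular value $\rho$.*

*Proof:* With $t=\sqrt c/\lambda^2<1$, set
$$\hat e=\bar q_u\sum_{j\ge0}t^j\Big(e_{2j}+\frac{\sqrt c}\lambda h_{2j+1}\Big),\qquad \hat h=\bar q_v\sum_{j\ge0}t^j\Big(h_{2j}+\frac1\lambda e_{2j+1}\Big).$$
Both have norm one. At every vertex, the singular vector equation reduces to one of the identities $\lambda\theta\bar q_u=(1+\lambda^2)\bar q_v$ and $\lambda\theta\bar q_v=(c+\lambda^2)\bar q_u$.

The operator $\mathcal Z$ is a sum of two matchings with weights $1$ and $\sqrt c$, so $\|\mathcal Z\|\le\rho$. Suppose a unit vector $v\perp\hat h$ had $\|\mathcal Xv\|>\rho$. Then $\mathcal X$ would stretch every nonzero vector of $\mathrm{span}(v,\hat h)$ by more than $\rho$. This plane contains a nonzero vector orthogonal to $h^*$, on which $\mathcal X=\mathcal Z$, a contradiction.

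Finally, the entries of a singular pair with value $\rho$ satisfy $w_{j+2}-2w_j+w_{j-2}=0$ for $j\ge2$ along each ray. Square summability forces them to vanish. $\square$

### C.2 TRANSFER MATRICES

From now on, $u_k,v_k$ denote the iterates of the limit system. Put
$$Y=\eta\mathcal X,\quad s_1=\eta\theta,\quad s_2=\eta\rho,\quad A=\frac{s_1+s_2}2=\frac\eta{\eta_c},\quad B=\frac{s_1-s_2}2.$$
Let $f_k=\langle u_k,Yv_k\rangle$ and $m_k=f_k-1$, so that $\eta\widetilde{\mathcal H}(k)=s_1-1-m_k$. Define
$$g_k^u=Yv_k-f_ku_k,\quad g_k^v=Y^\top u_k-f_kv_k,\quad a_k=\sqrt{1+\|g^u_k\|^2},\quad b_k=\sqrt{1+\|g^v_k\|^2}.$$
Then
$$a_ku_{k+1}=Yv_k-m_ku_k,\qquad b_kv_{k+1}=Y^\top u_k-m_kv_k.\tag{5}$$
Also $\langle u_k,u_{k+1}\rangle=1/a_k$, $\langle v_k,v_{k+1}\rangle=1/b_k$, and $1\le a_k^2,b_k^2\le1+s_1^2-f_k^2$. Expanding $\langle u_k+g_k^u,Y(v_k+g_k^v)\rangle$ gives
$$a_kb_kf_{k+1}=f_k+\|g_k^u\|^2+\|g_k^v\|^2+\langle g_k^u,Yg_k^v\rangle.\tag{6}$$

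Define the transfer matrices
$$T_k(\sigma)=\begin{pmatrix}1/a_k&0\\0&1/b_k\end{pmatrix}\begin{pmatrix}-m_k&\sigma\\\sigma&-m_k\end{pmatrix},\qquad M_k(\sigma)=T_{k-1}(\sigma)\cdots T_0(\sigma).$$
The outlier coordinates $z_k=(z_{k,1},z_{k,2})=(\langle u_k,\hat e\rangle,\langle v_k,\hat h\rangle)$ are bounded and satisfy
$$z_{k+1}=T_k(s_1)z_k,\qquad z_0=(\alpha_u\bar q_u,\alpha_v\bar q_v).$$
They are continuous in $\alpha$. They are also odd in $\alpha$, since changing the sign on the joined rays commutes with the iteration.

Let $Y=Q|Y|$ be the polar decomposition and $E$ the spectral measure of $|Y|$. For a Borel set $J\subset(0,s_1]$, let $G_k(J)$ be the Gram matrix of $E(J)Q^\top u_k$ and $E(J)v_k$. Then $G_k(\{s_1\})=z_kz_k^\top$, and (5) gives
$$dG_{k+1}=T_k(\sigma)\,dG_k\,T_k(\sigma)^\top,\qquad b_k^2-a_k^2=\int\sigma^2\,d(G_k^{11}-G_k^{22}).\tag{7}$$

Split $G_k=G_k^*+G_k^\perp$ into the contributions of the joined rays and the two free rays. Each part obeys the first relation in (7). In the variable $x=\sigma^2/\eta^2>0$,
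$$dG_0^\perp=\mathrm{diag}(\beta_u^2,c\beta_v^2)\,d\mu,\qquad \alpha_v^2(c+\lambda^2)\,G_0^{*,11}=\alpha_u^2(1+\lambda^2)\,G_0^{*,22}.\tag{8}$$

The first identity follows from Appendix B. For the second, consider the orthonormal sequences
$$\frac{\lambda h_{2j}+e_{2j+1}}{\sqrt{1+\lambda^2}}\qquad\text{and}\qquad\frac{\lambda e_{2j}+\sqrt c\,h_{2j+1}}{\sqrt{c+\lambda^2}},\qquad j\ge0.$$
They span invariant subspaces of $\mathcal X^\top\mathcal X$ and $\mathcal X\mathcal X^\top$, respectively. Both operators act there as the Jacobi matrix with diagonal $(1+c+\lambda^2,1+c,1+c,\dots)$ and off-diagonal entries $\sqrt c$. The first vectors are $\mathcal X^\top e^*/\sqrt{1+\lambda^2}$ and $\mathcal Xh^*/\sqrt{c+\lambda^2}$, which therefore have the same spectral measure. Dividing this measure by $x$ proves the identity.

**Lemma 4.** *(No Growth in the Bulk) There are $\sigma<s_2$ arbitrarily close to $s_2$ such that every $T_k(\sigma)$ is invertible and $\liminf_k\|M_k(\sigma)\|<\infty$.*

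*Proof:* By (7) and (8),
$$\min(\beta_u^2,c\beta_v^2)\int_{x>0}\|M_k(\eta\sqrt x)\|_F^2\,d\mu\le\mathrm{tr}\,G_k^\perp((0,s_1])\le2.$$
Fatou's lemma makes the limit inferior finite for $\mu$-almost every $x>0$. The law $\mu$ has a positive density just below $\rho^2$. Invertibility fails only at the countably many points $\sigma=|m_k|$. $\square$

## D PROOF OF THEOREM 2

Since $\widetilde{\mathcal H}\ge0$ and $s_1-1-B=A-1$, it suffices to prove $\liminf_km_k\le B$. Suppose instead that $m_k\ge B+\gamma$ for all $k\ge k_0$, where $\gamma>0$.

For these $k$ we have $f_k\ge1$, so Lemmas 2 and 3 give
$$(m_k+s_2)^2-a_kb_k\ \ge\ (m_k+s_2)^2-1-(s_1-f_k)(f_k+s_2)=2(f_k+s_2)(m_k-B)\ \ge\ 2\gamma.$$
The scalars $a_k,b_k,m_k$ are bounded. We can therefore choose $\sigma$ as in Lemma 4, and $\gamma'>0$, such that $(m_k+\sigma)^2\ge(1+\gamma')a_kb_k$ for all $k\ge k_0$.

Let $w\in\mathbb R^2$ have $w_1w_2<0$, and put $w'=T_k(\sigma)w$ with $k\ge k_0$. Since $m_k>0$,
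$$-a_kb_k\,w_1'w_2'=(m_k^2+\sigma^2)|w_1w_2|+m_k\sigma(w_1^2+w_2^2)\ge(m_k+\sigma)^2|w_1w_2|.$$
Thus the coordinates keep opposite signs, and the absolute value of their product grows by a factor of at least $1+\gamma'$ at each step. As $M_{k_0}(\sigma)$ is invertible, $\|M_k(\sigma)\|\to\infty$. This contradicts Lemma 4. $\square$

## E PROOF OF THEOREM 3

We first show that the scalar coefficients converge. We then identify their possible limits and determine which ones occur.

### E.1 CONVERGENCE OF THE COEFFICIENTS

If $c=1$ and $\alpha_u=\pm\alpha_v$, exchanging the $U$-rays with the $V$-rays maps $u_0$ to $\pm v_0$. By induction, it maps $u_k$ to $\pm v_k$. Hence $a_k=b_k$ and $z_{k,1}=\pm z_{k,2}$. The next lemma therefore covers both hypotheses of the theorem.

**Lemma 5.** *Suppose that $s_1<2$, or that $a_k=b_k$ for all $k$. Then*
$$\Phi_k=\tfrac12(a_k^2+b_k^2)+2m_k$$
*is nondecreasing. The sequences $a_k,b_k$ have a common limit $a_\infty$, and $m_k$ has a limit $m_\infty$. Moreover, $u_{k+2}-u_k\to0$ and $v_{k+2}-v_k\to0$ in norm.*

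*Proof:* We omit the index $k$ and use primes for later steps. Put
$$r_u=a'u''-au,\qquad r_v=b'v''-bv,\qquad R^2=\|r_u\|^2+\|r_v\|^2,\qquad \xi=1-\frac m{ab}.$$

*Step 1: an identity.* By (5),
$$a'\langle u,u''\rangle=\langle Y^\top u,v'\rangle-\frac{m'}a=b+\frac mb-\frac{m'}a,\tag{9}$$
and symmetrically for $v$. Hence $\|r_u\|^2=a'^2+a^2-2ab-2ma/b+2m'$. Adding the formula for $r_v$ yields
$$\Phi'-\Phi=\tfrac12R^2-\xi(a-b)^2.\tag{10}$$

*Step 2: absorbing the imbalance.* If $a=b$, the last term vanishes. Suppose instead that $s_1<2$. Then $\min(1,2-s_1)\le\xi\le4$ and $a,b\le\sqrt5$.

We have $r_u\perp u'$ and $r_v\perp v'$, so (9) gives
$$\langle r_v,bv-v'\rangle-\langle r_u,au-u'\rangle=\xi(a^2-b^2).$$
Since $\|au-u'\|^2=a^2-1$ and $\|bv-v'\|^2=b^2-1$, the Cauchy–Schwarz inequality implies
$$\xi(a-b)^2\le R^2\,\frac{a^2+b^2-2}{\xi(a+b)^2}.\tag{11}$$
With $t=\max(a,b)\le\sqrt5$,
$$(a-b)^2\le(t-1)^2\le\tfrac25(t^2-1)\le\tfrac25(4-f^2)\le\tfrac85(2-f).$$
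It follows that
$$\xi(a+b)^2-2(a^2+b^2-2)=4(2-f)-(2-\xi)(a-b)^2\ge\tfrac45(2-s_1).$$
Combining this with (10), (11) and $\xi(a+b)^2\le80$ gives
$$\Phi'-\Phi\ge\frac{2-s_1}{200}R^2,\qquad (a-b)^2\le\frac{R^2}{2\xi}.\tag{12}$$

Under either hypothesis, $\Phi_k$ is therefore bounded and nondecreasing, $\sum_kR_k^2<\infty$, and $a_k-b_k\to0$. Put $d_u=u''-u$ and $d_v=v''-v$. Then
$$\|r_u\|^2=(a'-a)^2+aa'\|d_u\|^2,$$
and similarly for $v$. So $|a'-a|$, $|b'-b|$, $\|d_u\|$ and $\|d_v\|$ are all at most $R$. Convergence of $\Phi_k$ now gives $m_{k+1}-m_k\to0$.

*Step 3: a second convergent quantity.* Let $W_k=m_k+m_{k+1}+\log(a_kb_k)$. By (5),
$$\langle d_u,Yv\rangle=\frac a{a'}-1-\frac m2\|d_u\|^2,$$
and symmetrically for $v$. With $\psi(t)=t-1-\log t$, expanding $f''-f$ gives
$$W'-W=\langle d_u,Yd_v\rangle-\frac m2\big(\|d_u\|^2+\|d_v\|^2\big)+\psi(a/a')+\psi(b/b')=O(R^2).\tag{13}$$
Hence $W_k$ converges, and so does
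$$\Phi_k-W_k=a_k^2-2\log a_k+o(1).$$
The function $t^2-2\log t$ is strictly increasing on $[1,\infty)$. Thus $a_k$ converges, and then so do $b_k$ and $m_k$. $\square$

### E.2 THE THREE TYPES

The matrices $T_k(\sigma)$ converge to a symmetric matrix with eigenvectors $(1,\pm1)$ and eigenvalues $(\pm\sigma-m_\infty)/a_\infty$.

Suppose $\sigma+|m_\infty|>a_\infty$. If $m_\infty\ne0$, a narrow double cone about the dominant eigenvector is preserved and uniformly expanded by all late $T_k(\sigma)$. If $m_\infty=0$, all vectors are uniformly expanded. In both cases $\|M_k(\sigma)\|\to\infty$ when all factors are invertible. Lemma 4 therefore implies
$$a_\infty\pm m_\infty\ge s_2.\tag{14}$$

Define
$$\mathbf Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad w_k^\pm=\tfrac12(u_k\pm u_{k+1},\,v_k\pm v_{k+1}).$$
Then $(u_k,v_k)=w_k^++w_k^-$. By (5) and Lemma 5,
$$\big(\mathbf Y-(m_\infty\pm a_\infty)\big)w_k^\pm\to0,\tag{15}$$
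and each of the two blocks of $w_k^\pm$ has squared norm tending to $(1\pm1/a_\infty)/2$.

By Lemma 3, the spectrum of $\mathbf Y$ lies in $[-s_2,s_2]\cup\{\pm s_1\}$. So (14) and (15) give $a_\infty+m_\infty\in\{s_1,s_2\}$. If $a_\infty>1$, they also give $a_\infty-m_\infty\in\{s_1,s_2\}$.

Approximate eigenvectors for $\pm s_1$ approach the line spanned by $(\hat e,\pm\hat h)$. Bounded approximate eigenvectors for $\pm s_2$ tend weakly to zero, since a nonzero weak limit would be an eigenvector.

If $a_\infty>1$, the two numbers $a_\infty\pm m_\infty$ cannot both equal $s_1$. The first blocks of $w_k^+$ and $w_k^-$ are orthogonal, yet both would align with $\hat e$ and have norms bounded away from zero. Three cases remain.

- **Type I:** $a_\infty+m_\infty=s_1$. If $a_\infty>1$, then $a_\infty=A$. If $a_\infty=1$, then (14) gives $A\le1$. So $a_\infty=\max(1,A)$. The vectors $w_k^+$ approach $\{\pm\sqrt\kappa(\hat e,\hat h)\}$, and $w_k^-$ tends weakly to zero.
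- **Type II:** $a_\infty>1$, $a_\infty+m_\infty=s_2$ and $a_\infty-m_\infty=s_1$. Then $a_\infty=A$. The vectors $w_k^-$ approach $\{\pm\sqrt{1-\kappa}(\hat e,-\hat h)\}$, and $w_k^+$ tends weakly to zero. In particular, the overlaps eventually alternate in sign.
- **Type III:** $a_\infty+m_\infty=s_2$, and either $a_\infty=1$ or $a_\infty-m_\infty=s_2$. By (14), $a_\infty=\max(1,s_2)$. Both $w_k^\pm$ tend weakly to zero.

Taking inner products with $e^*$ and $h^*$ gives the values of $\omega$. The identity $\eta\widetilde{\mathcal H}(k)=s_1-1-m_k$ gives the losses.

**Lemma 6.** *Let $\eta\le\eta_c$. Suppose that, for some $\gamma>0$, we have $z_{k,1}+z_{k,2}\ge\gamma\|z_k\|>0$ for all large $k$. Then the type is I and $(\tilde q_u,\tilde q_v)\to(\bar q_u,\bar q_v)$.*

*Proof:* In type III we would have $a_\infty=1$ and $m_\infty=s_2-1$. Each step would then multiply $z_{k,1}+z_{k,2}$ by $1+2B+o(1)$, contradicting boundedness. So the type is I, with $\kappa=1$. The hypothesis fixes the sign. $\square$

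### E.3 WHICH TYPES OCCUR

We first show that, for $s_1<2$, a circle about the origin in $(-1,1)^2$ cannot consist entirely of type I or entirely of type II.

Otherwise $\Phi_k$ increases to a constant on the circle, and Dini's theorem makes the convergence uniform. By (12), the tails of $\sum R_k^2$ tend to zero uniformly. By (13), $W_k$ also converges uniformly. Hence the limits in Lemma 5 and (15) are uniform, and $|z_{k,1}|$ converges uniformly to $\sqrt{|\omega|}>0$. But $z_{k,1}$ is continuous and odd, so it has a zero on the circle for every $k$. This is a contradiction.

*Proof of (a).* Type II is absent, so the claim about circles follows. By oddness, it remains to treat $\alpha_u,\alpha_v>0$. In type III we would have
$$1+2m_k\le\Phi_k\le\lim_j\Phi_j=2s_2-1<1.$$
Every $T_k(s_1)$ would then have positive entries, and $z_k$ would stay in the positive quadrant. This contradicts Lemma 6.

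*Proof of (b).* Since $s_1<2$, (6) gives $f_{k+1}\ge f_k/(a_kb_k)$. Hence $f_k\ge\min(f_0,0)$. Here $s_1>1$, and $f_0=\eta\lambda\alpha_u\alpha_v>1-s_1$ by hypothesis. Thus $|m_k|<s_1$, every $T_k(s_1)$ is invertible, and $z_k\ne0$ for all $k$.

In type III, the eigenvalues of $\lim T_k(s_1)$ have moduli $1+2B/a_\infty$ and $2A/a_\infty-1$. Both exceed one because $a_\infty=\max(1,s_2)<A$. Then $z_k$ would be unbounded, so type III is excluded.

All sufficiently small circles satisfy the hypothesis, so each contains both types I and II. Finally,
$$\lim_k\Phi_k=a_\infty^2-2a_\infty+2(a_\infty+m_\infty)$$
is strictly larger for type I than for the other types. Each $\Phi_k$ is continuous in $\alpha$ and the sequence is nondecreasing, so type I is an open condition.

*Proof of (c).* Here $z_{k,1}=z_{k,2}$, and each step multiplies this value by $(s_1-m_k)/a_k>0$. In types II and III, the multiplier tends to $1+2B/a_\infty>1$, contradicting boundedness. $\square$

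When $c=1$ and $\alpha_u=-\alpha_v$, we have $z_{k,1}=-z_{k,2}$, which excludes type I. This proves the last assertion of Remark 4.

## F PROOF OF THEOREM 4

Now $s_1+s_2\le1$. In particular $m_k<0$, so every $T_k(s_1)$ has positive entries. If some $z_k$ is a nonzero point of the closed positive quadrant, Lemma 6 gives the limit $(\bar q_u,\bar q_v)$.

Suppose instead that $z_{k,1}>-z_{k,2}>0$. Lemma 3 gives $f_k<s_2$, and hence
$$|m_k|>s_1.\tag{16}$$
The update reads
$$a_kz_{k+1,1}=|m_k|z_{k,1}-s_1|z_{k,2}|,\qquad b_kz_{k+1,2}=s_1z_{k,1}-|m_k||z_{k,2}|.$$
So $z_{k+1,1}>0$, and either $z_{k+1,2}\ge0$ or
$$\frac{z_{k+1,1}}{|z_{k+1,2}|}\ge\frac{b_k}{a_k}\cdot\frac{z_{k,1}}{|z_{k,2}|}.\tag{17}$$

### F.1 PROOF OF (i)

Let $N_k=\frac12(\|g_k^u\|^2+\|g_k^v\|^2)$. Then
$$|\log(b_k/a_k)|\le\log(a_kb_k)\le a_kb_k-1\le N_k.$$
By (6),
$$f_{k+1}-f_k=2N_k+\langle g_k^u,Yg_k^v\rangle-f_{k+1}(a_kb_k-1)\ge2(1-s_1)N_k.$$
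Since $|f_k|\le s_1$, we obtain
$$\sum_k|\log(b_k/a_k)|\le\frac{s_1}{1-s_1}.$$

The case $\alpha_u\alpha_v\ge0$ follows from the quadrant argument and oddness. Otherwise, after a change of sign and an exchange of coordinates if needed, $z_{0,1}>-z_{0,2}>0$. The hypothesis and (17) keep $z_{k,1}/|z_{k,2}|$ above a constant greater than one for as long as $z_{k,2}<0$. Lemma 6 therefore applies, whether or not the positive quadrant is reached. $\square$

### F.2 PROOF OF (ii)

We treat $c<1$ and $\alpha_u^\circ>0$. The other cases follow by oddness and by exchanging the roles of $u$ and $v$. Write
$$\alpha^\circ=\tau\big(\sqrt{c+\lambda^2},-\sqrt{1+\lambda^2}\big),\qquad d=(1-c)(1-\lambda^2\tau^2).$$
Here $\tau>0$, and $d>0$ because $|\alpha_v^\circ|<1$. Constants below depend only on $(c,\lambda,\tau)$.

We work with densities of the matrix measures with respect to a common dominating measure. By (7), each of $G$, $G^*$ and $G^\perp$ satisfies
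$$a_k^2G_{k+1}^{11}-b_k^2G_{k+1}^{22}=(m_k^2-\sigma^2)(G_k^{11}-G_k^{22}).\tag{18}$$
Thus $G^{11}\ge G^{22}$ is preserved by any step with $|m_k|\ge s_1$ and $b_k\ge a_k$. We show that the first steps establish this inequality, and that it then persists.

*Step 1: the initial imbalance.* At $\alpha=\alpha^\circ$,
$$\beta_u^2-c\beta_v^2=d,\qquad \|\mathcal X^\top u_0\|^2-\|\mathcal Xv_0\|^2=d,\qquad \langle u_0,\mathcal Xv_0\rangle=\lambda\alpha_u^\circ\alpha_v^\circ<0.$$
Each step moves $u_k$ and $v_k$ by at most $\eta\theta$, and $a_k^2\le2$. Hence there are $t_0\in(0,1)$ and a neighborhood of $\alpha^\circ$, both independent of $\eta$, on which $\beta_u^2\ge c\beta_v^2$, $\alpha_u>0$, and
$$m_k\le-1,\qquad \frac{b_k^2}{a_k^2}\ge1+\frac{d\eta^2}4\qquad\text{for }0\le k<K:=\lceil t_0/\eta\rceil.\tag{19}$$
By (8) and (18), $G_k^{\perp,11}\ge G_k^{\perp,22}$ for $k\le K$.

*Step 2: the joined rays.* Let $k<K$, and suppose $G_k^{*,11}\ge(1-\delta)G_k^{*,22}$ with $\delta\ge0$. With $L=(1+s_1)/(1-s_1)$, we claim that
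$$G_{k+1}^{*,11}\ge\frac{b_k^2}{a_k^2}(1-L\delta)\,G_{k+1}^{*,22}.\tag{20}$$
Where $G_k^{*,11}\ge G_k^{*,22}$, this follows from (18). Elsewhere, positive semidefiniteness gives
$$b_k^2G_{k+1}^{*,22}\ge\Big(|m_k|\sqrt{G_k^{*,22}}-\sigma\sqrt{G_k^{*,11}}\Big)^2\ge(|m_k|-\sigma)^2G_k^{*,22}.$$
Inserting this into (18), and using $(|m_k|+\sigma)/(|m_k|-\sigma)\le L$, proves (20).

By (8), $G_0^{*,11}\ge(1-\delta_0)G_0^{*,22}$ with $0\le\delta_0\le C_1\|\alpha-\alpha^\circ\|$. Since $s_1\le\theta/(\theta+\rho)$ and $K\eta\le2$, we also have $L^K\le C_2$. Choose $\varepsilon$ so small that $\|\alpha-\alpha^\circ\|\le\varepsilon\eta$ places $\alpha$ in the neighborhood of Step 1 and ensures
$$C_2\delta_0<\min\Big\{\frac{t_0d\eta}8,\ \frac12,\ 1-\frac{\theta^2}{(\theta+\rho)^2}\Big\}.$$

Define $\delta_{k+1}=L\delta_k^+-d\eta^2/8$. Then $L\delta_k^+\le C_2\delta_0<1/2$ for $k<K$. By (19), (20) and induction,
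$$G_k^{*,11}\ge(1-\delta_k)G_k^{*,22}\quad(k\le K),\qquad \delta_K\le\max\Big\{C_2\delta_0-\frac{Kd\eta^2}8,\,-\frac{d\eta^2}8\Big\}<0.$$

At the atom $\sigma=s_1$, this says $z_{k,1}^2\ge(1-\delta_k)z_{k,2}^2$. Since $1-\delta_k>s_1^2$ and $|m_k|\ge1$, the relation $a_kz_{k+1,1}=|m_k|z_{k,1}+s_1z_{k,2}$ keeps the first coordinate positive up to step $K$. We conclude that
$$G_K^{11}\ge G_K^{22},\qquad z_{K,1}>|z_{K,2}|.\tag{21}$$

*Step 3: all later times.* Suppose (21) holds at a step $k\ge K$ and $z_{k,2}<0$. Then $b_k\ge a_k$ by (7), and $|m_k|>s_1$ by (16). So (18) gives $G_{k+1}^{11}\ge G_{k+1}^{22}$. By (17), either $z_{k+1}$ lies in the closed positive quadrant, or the ratio $z_{k,1}/|z_{k,2}|$ does not decrease.

By induction, the trajectory either reaches the positive quadrant or keeps this ratio at least $z_{K,1}/|z_{K,2}|>1$ forever. In both cases, Lemma 6 gives $(\tilde q_u,\tilde q_v)\to(\bar q_u,\bar q_v)$. $\square$
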